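\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Identification in Group-Heterogeneous Changes-in-Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the identification theorem of \cite{cf} for changes-in-changes (CIC) with individual and group level unobservables. All three cases follow from one cancellation: once the production function is removed from an equation between a treated quantile and a control quantile, the equation no longer involves time. The argument extends to distributions with atoms and gaps under two regularity conditions, and examples show that neither can be dropped. Distributional synthetic controls (DSC) are treated briefly by the same idea.

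\medskip
\noindent\textbf{Keywords:} Changes-in-changes, group heterogeneity, identification, quantiles.\\
\noindent\textbf{JEL Codes:} C14, C21, C23
\end{abstract}

\section{Introduction}

Policies are often assigned to schools, firms or regions, and these groups differ in ways that the researcher cannot see. The CIC model of \cite{ai} has one unobservable, which varies across individuals. \cite{cf} add a second one, common to the members of a group. Their main result (their Theorem 1) identifies the treated groups' counterfactual quantiles in three cases: the individual unobservable is distributed alike in treated and control groups, the group unobservable is, or the two enter through a single index. Their proof, the only one we know of, takes the cases in turn. Each time it selects control ranks that match the unobservables, recovers the match from period 0, and carries it to period 1.

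In this paper, we replace these three constructions by one equivalence. We equate a treated quantile with a control quantile in an unspecified period and cancel the production function. The period disappears with it, so the observable equation of period 0 and the counterfactual equation of period 1 have the same solutions. It remains only to exhibit a solution, and one pair of ranks serves all three cases. The proof takes three short paragraphs and calls on no outside result.

The ingredients have clear precedents. Passing quantiles through a monotone function is the standard device of \cite{matzkin} and \cite{ai}, and its use at two levels is due to \cite{cf}. The idea that ties in period 0 must persist in period 1 appears as an assumption in \cite{tgr} and in the single index case of \cite{cf}. Our contribution is to obtain the whole theorem from it at once. Section \ref{sec.comp} compares the two proofs.

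\subsection{The Model}

Each group $g$ belongs to a treated pool ($k=I$) or a control pool ($k=N$). Without treatment, individual $i$ of group $g$ would have the period $t$ outcome
\begin{equation}\label{eq.model}
Y^{N}_{igt}=h(U_{igt},V_{gt},t),
\end{equation}
where $U_{igt}$ and $V_{gt}$ are unobserved scalars, such as a student's ability and the quality of her school. This outcome is observed unless the group has been treated by period $t$. Write $Y^{N}_{gt}(a)$ for its $a$-th quantile within the group, that is, conditional on $V_{gt}$. We use $F_X$, $Q_X$ and $S(X)$ for the distribution function, quantile function and support of a random variable $X$.

Section \ref{sec.cic} treats CIC and Section \ref{sec.dsc} treats DSC. The proofs are in the Appendix.

\section{Changes-in-Changes by Cancellation}\label{sec.cic}

Let $t\in\{0,1\}$, with the treated pool receiving treatment in period 1. Let $q_{kt}(a,b)$ be the $b$-th quantile of $Y^{N}_{gt}(a)$ across the groups of pool $k$; \cite{cf} write $Y^{N}_{kt}(\tau_U,\tau_V)$, with $(\tau_U,\tau_V)=(a,b)$. Let $F_a$ be the distribution function of $Y^{N}_{g0}(a)$ in the control pool, so that its quantile function is $q_{N0}(a,\cdot)$. The data reveal $F_a$, $q_{N0}$, $q_{N1}$ and $q_{I0}$. The target is $q_{I1}$. The following assumptions are those of \cite{cf}.

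\begin{assum}\label{a.mono}
For $t=0,1$, the function $h(u,v,t)$ increases strictly in each of $u$ and $v$.
\end{assum}

\begin{assum}\label{a.ind}
The unobservables $U_{igt}$ and $V_{gt}$ are independent.
\end{assum}

\begin{assum}\label{a.stat}
Within pool $k$, the laws of $U_{igt}$ and $V_{gt}$ do not depend on $(i,g,t)$. We write $U_k$ and $V_k$ for variables with these laws.
\end{assum}

\begin{assum}\label{a.supp}
The supports satisfy $S(U_I)\subseteq S(U_N)$ and $S(V_I)\subseteq S(V_N)$.
\end{assum}

The meaning of a quantile also has to be fixed. The proof in \cite{cf} uses $\Pr(X\le Q_X(\tau))=\tau$, and it infers $x=Q_X(\tau)$ from $\Pr(X\le x)=\tau$. We adopt this convention in Theorem \ref{thm.main}: for the distributions involved and $\tau\in(0,1)$, the quantile $Q_X(\tau)$ is the unique solution of $F_X(x)=\tau$. Section \ref{sec.gen} covers generalized inverses and shows that the theorem is false without some regularity of this kind.

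\begin{theorem}[Chen and Feng]\label{thm.main}
Let Assumptions \ref{a.mono}--\ref{a.supp} hold, and fix $(a^*,b^*)\in(0,1)^2$.
\begin{enumerate}
\item[(i)] Suppose $Q_{U_I}=Q_{U_N}$. Then, for every $a\in(0,1)$,
\[
q_{I1}(a^*,b^*)=q_{N1}\bigl(a^*,F_a(q_{I0}(a,b^*))\bigr).
\]
\item[(ii)] Suppose $Q_{V_I}=Q_{V_N}$. Then some $a'\in(0,1)$ satisfies $q_{N0}(a',b)=q_{I0}(a^*,b)$ for all $b\in(0,1)$. Every $a'$ that satisfies this equation for even one $b$ gives $q_{I1}(a^*,b^*)=q_{N1}(a',b^*)$.
\item[(iii)] Suppose $h(u,v,t)=H(\gamma(u,v),t)$, with $\gamma$ strictly increasing in each argument and $H(\cdot,t)$ strictly increasing. Then $q_{N0}(a',b')=q_{I0}(a^*,b^*)$ has a solution $(a',b')\in(0,1)^2$, and every solution gives $q_{I1}(a^*,b^*)=q_{N1}(a',b')$.
\end{enumerate}
\end{theorem}

The three cases hold for the same reason. Compare a treated student with a control student. In case (i), equal ranks within their schools mean equal ability, so their scores tie exactly when their schools are equally good. In case (ii), equal school ranks mean equal school quality, so their scores tie exactly when they are equally able. In case (iii), their scores tie exactly when their indices agree. None of these criteria refers to the year of the test.

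\subsection{Atoms, Gaps and Jumps}\label{sec.gen}

For arbitrary distributions, define $Q_X(\tau)=\inf\{x:F_X(x)\ge\tau\}$ for $\tau\in(0,1]$; see \cite{eh} for background. Several ranks may now share one quantile. This does not affect the cancellation, which never requires the matching rank to be unique.

\begin{assum}\label{a.reg}
(a) The function $h$ is left-continuous in each of $u$ and $v$. (b) Every atom of $U_I$ is a value of $Q_{U_N}$ on $(0,1)$, and every atom of $V_I$ is a value of $Q_{V_N}$ on $(0,1)$.
\end{assum}

Part (b) is vacuous for continuous distributions. It also holds when every treated atom is a control atom. Under Assumption \ref{a.supp}, it therefore allows finitely supported unobservables, including the constant $V_{gt}$ that gives the model of \cite{ai}.

\begin{theorem}\label{thm.gen}
With quantiles defined as generalized inverses, all three parts of Theorem \ref{thm.main} hold under Assumptions \ref{a.mono}--\ref{a.reg}.
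\end{theorem}

Neither part of Assumption \ref{a.reg} can be dropped. For (a), let both unobservables be uniform on $[0,1]$ in both pools. Set $h(u,v,t)=u+v$, except that $h(u,v,0)=(u-\frac12)(2-v)$ when $u<\frac12$. All the other assumptions hold. Every group has median 0 in period 0, so $F_{1/2}(q_{I0}(\frac12,b^*))=1$. Formula (i) with $a=\frac12$ then returns $a^*+1$, whereas the counterfactual is $a^*+b^*$.

For (b), let $h(u,v,t)=u+v$, let $U_N$ and $V_N$ be uniform on $[0,1]$, and let $U_I=V_I=0$. Then $q_{I0}=0$, while $q_{N0}(a',b')=a'+b'>0$. The equation in (iii) has no solution.

\subsection{Comparison with \cite{cf}}\label{sec.comp}

The original proof is already elementary, and both proofs begin by deriving the representation \eqref{eq.rep}. The saving is in what follows it, as Table \ref{tab} records. \cite{cf} cancel the outer function in case (iii), in period 0. Writing the cancellation for a general period and general ranks, as in \eqref{eq.key}, removes the separate derivations of cases (i) and (ii), which form the bulk of their case analysis. It also shows at a glance why the auxiliary ranks in those cases are arbitrary. The pair of ranks that we use for existence occurs in the proof of their Theorem 2(iii).

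\begin{table}[htbp]
\centering
\caption{Steps after the Quantile Representation}\label{tab}
\begin{tabular}{lcc}
\hline\hline
 & This paper & \cite{cf}\\
\hline
Specializing the representation & Not needed & In each case\\
Relating outcome ties to unobservables & One equivalence & In each case\\
Existence of a match & Once & In each case\\
Separate computation for period 1 & Not needed & Cases (i) and (ii)\\
\hline
\end{tabular}
\end{table}

\section{Distributional Synthetic Control by Cancellation}\label{sec.dsc}

The production function also cancels in the DSC result of \cite{cf} (their Theorem 3), which they prove by appeal to the isometry argument of \cite{gun}. We record a direct version of that argument.

There are $G$ groups, and only group 1 is treated. Time is divided into two regimes $j\in\{pre,post\}$. Within a regime, $h$ does not vary with $t$, the law of $U_{igt}$ does not vary with $(i,g,t)$, and $V_{gt}$ is distributed as some $V_{g,j}$. Fix $a\in(0,1)$ and let $f_j(v)$ be the $a$-th quantile of $h(U_{igt},v,t)$ in regime $j$. Under Assumption \ref{a.ind}, $Y^N_{gt}(a)$ is distributed as $Y_{g,j}=f_j(V_{g,j})$.

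Given nonnegative weights $\lambda_2,\ldots,\lambda_G$ that sum to one, call $(X_1,\ldots,X_G)$ \emph{balanced} if $Q_{X_1}=\sum_{g\ge2}\lambda_gQ_{X_g}$ on $(0,1)$, with generalized inverses. We read the hypothesis of \cite{cf} that the weights are preserved over time as saying that balance of $(V_{g,pre})_g$ implies balance of $(V_{g,post})_g$.

\begin{theorem}[Chen and Feng]\label{thm.dsc}
Suppose the weights are preserved, and pushing forward by $f_j$ multiplies all 2-Wasserstein distances by a constant $c_j>0$. If $(Y_{g,pre})_g$ is balanced, then $Q_{Y_{1,post}}=\sum_{g\ge2}\lambda_gQ_{Y_{g,post}}$ on $(0,1)$.
\end{theorem}

\section*{Appendix}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{thm.main}]
If $f$ is strictly increasing, then $\Pr(f(X)\le f(x))=\Pr(X\le x)$, so $Q_{f(X)}=f\circ Q_X$. By Assumptions \ref{a.mono}--\ref{a.stat}, we may apply this within a group to $h(\cdot,v,t)$, and then across groups to $h(Q_{U_k}(a),\cdot,t)$:
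\begin{equation}\label{eq.rep}
q_{kt}(a,b)=h\bigl(Q_{U_k}(a),Q_{V_k}(b),t\bigr).
\end{equation}

Put $(u,v)=(Q_{U_I}(a),Q_{V_I}(b))$ and $(u',v')=(Q_{U_N}(a'),Q_{V_N}(b'))$. Cancelling the strictly increasing function $h(u,\cdot,t)$, $h(\cdot,v,t)$ or $H(\cdot,t)$ gives
\begin{equation}\label{eq.key}
q_{Nt}(a',b')=q_{It}(a,b)\iff
\begin{cases}
v'=v & \text{in case (i), when } a'=a,\\
u'=u & \text{in case (ii), when } b'=b,\\
\gamma(u',v')=\gamma(u,v) & \text{in case (iii).}
\end{cases}
\end{equation}
The equations on the right involve neither $t$ nor the shared rank ($a$ in case (i), $b$ in case (ii)). Hence a solution on the left remains a solution when the period or the shared rank is changed.

A solution exists. Each of $u$ and $v$ has treated support points on both sides, and these are control support points by Assumption \ref{a.supp}. So $F_{U_N}(u)$ and $F_{V_N}(v)$ lie in $(0,1)$, and taking them as $a'$ and $b'$ gives $u'=u$ and $v'=v$. This proves (ii) and (iii). In case (i), it shows that $q_{I0}(a,b^*)$ is a value of the quantile function $q_{N0}(a,\cdot)$. That value is taken at $b'=F_a(q_{I0}(a,b^*))$, and changing $(t,a)$ from $(0,a)$ to $(1,a^*)$ proves (i).
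\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.gen}]
The preceding proof used the quantile convention for three facts, which we check for generalized inverses.

First, $Q_{f(X)}(\tau)=f(x)$ if $x=Q_X(\tau)$ is finite and $f$ is strictly increasing and left-continuous. Indeed, $\Pr(f(X)\le f(x))=F_X(x)\ge\tau$. If $y<f(x)$, left-continuity gives $\varepsilon>0$ such that $f>y$ to the right of $x-\varepsilon$, so $\Pr(f(X)\le y)\le F_X(x-\varepsilon)<\tau$.

Second, $u=Q_{U_I}(a)$ is a value of $Q_{U_N}$ on $(0,1)$, and likewise for $V$. For an atom of $U_I$, this is Assumption \ref{a.reg}(b). Otherwise $F_{U_I}(u)=a$, so the open intervals $(u,\infty)$ and $(u-\varepsilon,u)$, $\varepsilon>0$, have positive probability under $U_I$. By Assumption \ref{a.supp}, they have positive probability under $U_N$. Thus $F_{U_N}(u)\in(0,1)$ and $Q_{U_N}(F_{U_N}(u))=u$.

Third, $Q(F(y))=y$ whenever $y=Q(\tau)$, because $F(y)\ge\tau$ gives $y\le Q(F(y))\le y$. The rank $F_a(q_{I0}(a,b^*))=F_{V_N}(v)$ in case (i), where $v=Q_{V_I}(b^*)$, may now equal 1. Since $Q_{V_N}$ takes the finite value $v$ at this rank, \eqref{eq.rep} and \eqref{eq.key} still apply.
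\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.dsc}]
Applied to point masses, the hypothesis gives $|f_j(v)-f_j(w)|=c_j|v-w|$, so $f_j$ is affine and invertible. Any such map preserves balance: for a positive slope because the weights sum to one, and for a reflection because $Q_{-X}(b)=-\lim_{s\downarrow 1-b}Q_X(s)$. Balance therefore passes from $(Y_{g,pre})_g$ to $(V_{g,pre})_g$ through $f_{pre}^{-1}$, to $(V_{g,post})_g$ by hypothesis, and to $(Y_{g,post})_g$ through $f_{post}$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Athey and Imbens(2006)]{ai}
Athey, S. and G.~W. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74(2), 431--497.

\bibitem[Chen and Feng(2026)]{cf}
Chen, S. and J. Feng (2026). Group-heterogeneous changes-in-changes and distributional synthetic controls. arXiv:2307.15313, version of February 2026 (first posted July 2023).

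\bibitem[Embrechts and Hofert(2013)]{eh}
Embrechts, P. and M. Hofert (2013). A note on generalized inverses. \emph{Mathematical Methods of Operations Research} 77(3), 423--432.

\bibitem[Gunsilius(2023)]{gun}
Gunsilius, F.~F. (2023). Distributional synthetic controls. \emph{Econometrica} 91(3), 1105--1117.

\bibitem[Matzkin(2003)]{matzkin}
Matzkin, R.~L. (2003). Nonparametric estimation of nonadditive random functions. \emph{Econometrica} 71(5), 1339--1375.

\bibitem[Torous et~al.(2021)]{tgr}
Torous, W., F. Gunsilius, and P. Rigollet (2021). An optimal transport approach to causal inference. arXiv:2108.05858. Later retitled ``An optimal transport approach to estimating causal effects via nonlinear difference-in-differences.''

\end{thebibliography}
\end{document}
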